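# The condition number governs the quantum query complexity of normalized matrix iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan *et al.* showed that the quantum A-optimal projection algorithm of Duan *et al.* has a cost exponential in the number of iterations $s$, and they removed the exponential by working in a fixed eigenbasis. We study when this is possible for general iterations, whose matrices need not commute. Consider a basis-independent problem, posed in all dimensions, whose input consists of block-encoded matrices and a state. Let $L$ be its condition number. If the output is nonlinear in the state only through $r$ fixed expectation values, such as a norm, then $\widetilde O(r^2L/\epsilon)$ queries suffice for error $\epsilon$, however long or unstable the computation that defines the output. The condition number at scale $\epsilon$ is also a lower bound. If $s$ normalization constants are fed back into the iteration and all iterates are well conditioned, the cost is linear in $s$ up to logarithms. If only the final answer is well conditioned, feedback raises the worst-case cost to $L^{\Theta(s)}$. The circuits do not depend on the dimension, but their non-query gates need not be efficient.

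## I. Introduction

Quantum algorithms can carry out some tasks of linear algebra at a cost that barely depends on the dimension. The basic example is solving a linear system [1], for which the number of queries can be made nearly linear in the condition number [2].

Most methods of machine learning are nonlinear iterations. If each step calls the previous one several times, the cost grows exponentially with the number of steps $s$. This happens in quantum gradient descent [3]. Pan *et al.* [4] found that it also happens in the algorithm of Duan *et al.* [5] for A-optimal projection (AOP) [6]. They obtained a cost quadratic in $s$ by storing the singular values of the iterate in a register and estimating one normalization constant per step, and they suggested extending the idea to other iterations. Their method needs all iterates to share their singular vectors. Affine iterations can be handled by other means [7]. For general recursions, quantum dynamic programming trades exponential depth for exponential width [8].

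For functions of one matrix, singular value transformation [9] and degree lower bounds [10] relate the cost to polynomial approximation. Recent work compiles polynomials and transfer functions of several commuting [11] or noncommuting [12,13] matrices. These methods start from a suitable representation of the target, whereas unrolling an iteration gives an expression of exponential size. The adversary bound characterizes state conversion in general [14,15], but it is a semidefinite program over all inputs and has to be solved for each problem.

In this paper we show that a classical perturbation bound is enough to obtain a quantum algorithm. Table I lists the results. To our knowledge, the equivalence between query complexity and condition number was previously known only for individual problems.

**TABLE I.** Query complexity at constant error. The condition number is $L$, and $\Lambda$ bounds the amplification of errors in the normalization constants.

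| Dependence on expectation values | What is well conditioned | Queries |
|---|---|---|
| $r$ values, no feedback (Theorem 1) | the output only | $\widetilde O(r^2L)$, for any number of iterations |
| $s$ norms, with feedback (Theorem 2) | every iterate | $\widetilde O(sL\Lambda)$ |
| $s$ values, with feedback (Theorem 3) | the numerical output only | $L^{\Theta(s)}$ in the worst case, for large $L\ge s^2$ |

Several ingredients are borrowed. The circuit in Appendix A is a variant of the adversary and transducer constructions [14–16], which have also been applied to signal processing [12,17]. Passing between perturbations and commutators is standard for operator Lipschitz functions [18]. Estimating a linear functional by testing convex sets against each other follows Donoho and Liu [19]. The new steps are to turn an adversary matrix into two nearby instances, and to show that the conditioning of the output allows expectation values to be replaced by constants even when they cannot be estimated.

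Section II reviews AOP and sets up the model. Section III gives the algorithms and their complexity. Section IV discusses the exponential case, examples and limitations, and Sec. V concludes.

## II. Review of the AOP iteration and the general model

### A. Review of the AOP iteration

Let $M=\widetilde X\widetilde X^T$, where $\widetilde X$ is the regularized data matrix of [4]. Assume that $MA^{(t-1)}$ has full column rank. Eliminating the auxiliary variable from the alternating minimization gives

$$A^{(t)}=c_t^{-1}(MSM)^{+}M(SM+\lambda_2I)A^{(t-1)},\qquad S=A^{(t-1)}A^{(t-1)T},$$

where $+$ denotes the pseudoinverse and $c_t$ makes $\|A^{(t)}\|_F=1$. When $S$ commutes with $M$, this is the update of singular values used in [4,5].

Let $\psi$ be the vectorization of $A^{(0)}$, and let $X$ consist of $M\otimes I$ and $A^{(0)}A^{(0)T}\otimes I$. The iteration then has the form

$$y_t=f_t(X;c_1,\dots,c_{t-1})\,\psi,\qquad c_t=\|y_t\|,\qquad v_t=y_t/\|y_t\|. \tag{1}$$

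We study all iterations of this form.

### B. The general model

An *instance* $\omega=(X_1,\dots,X_d;\psi)$ consists of Hermitian $n\times n$ matrices of norm at most 1 and a unit vector. The number $d$ is fixed and $n$ is arbitrary. Other matrices enter through their Hermitian and anti-Hermitian parts. For a unit vector $\alpha$, with zero entries allowed, the *superposition* of finitely many instances is

$$\bigoplus_x\alpha_x\omega_x=\Big(\bigoplus_xX^x_1,\dots,\bigoplus_xX^x_d;\ \bigoplus_x\alpha_x\psi^x\Big).$$

A *class* $\mathcal K$ is a set of instances closed under superposition and unitary changes of basis. Spectral bounds, algebraic relations and lower bounds on the overlap of $\psi$ with a spectral subspace all define classes. A bound on the dimension or rank does not.

A *matrix function* is a map satisfying $f(X\oplus X')=f(X)\oplus f(X')$ and $f(VXV^\dagger)=Vf(X)V^\dagger$ for unitary $V$. Anything built from sums, products, adjoints, pseudoinverses, functional calculus and limits qualifies. No continuity is assumed.

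A *reading* is a function $h(\omega)=\langle\psi|f(X)|\psi\rangle$ that is bounded on $\mathcal K$, where $f$ is a Hermitian matrix function. The size of the bound never enters. Readings average under superposition:

$$h\Big(\bigoplus_x\alpha_x\omega_x\Big)=\sum_x|\alpha_x|^2h(\omega_x). \tag{2}$$

The data register is $\mathbb C|\star\rangle\oplus\mathbb C^n\oplus\mathcal H'$, where $|\star\rangle$ is a known state. The three summands have projectors $\Pi_1,\Pi_2,\Pi_3$. The oracles are arbitrary Hermitian unitaries $O_0,\dots,O_d$ with

$$O_0|\star\rangle=\psi,\qquad \Pi_2O_i\Pi_2=X_i\quad(i\ge1).$$

These are obtained from the usual state preparation and block encodings with $O(1)$ controlled calls and inverse calls. One *query* applies an $O_i$ or the identity, as selected by a work register.

A circuit is *oblivious* if its other gates have the form $\sum_kS_k\otimes\Pi_k$, with $S_k$ unitary on the work register. Such a circuit makes sense for every $n$. All our algorithms are adaptive sequences of oblivious circuits. The notation $\widetilde O$ hides logarithms of the displayed parameters, and never of $n$ or $d$.

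### C. The condition number

For instances of equal dimension, and for vectors, put

$$D(\omega,\omega')=\max\big\{\max_i\|X_i-X_i'\|,\ \|\psi-\psi'\|\big\},\qquad \operatorname{dist}(v,v')=\min_{|\phi|=1}\|v-\phi v'\|.$$

A state-valued output $v$ is *$(L,\zeta)$-conditioned* on $\mathcal K$ if

$$\operatorname{dist}(v(\omega),v(\omega'))\le L\,D(\omega,\omega')+\zeta$$

for all such pairs in $\mathcal K$. For a numerical output we use the absolute difference. When $\zeta=0$ we say that the *condition number* is at most $L$. We always take $L\ge1$.

The hybrid argument [20] shows that good conditioning is necessary.

**Proposition 1.** Suppose that $\|X_i\|\le1/2$ on $\mathcal K$. If any algorithm, oblivious or not, prepares $v$ within trace distance $\epsilon$ using $Q$ queries, then $v$ is $(5Q,3\epsilon)$-conditioned. If a numerical output differs by more than $2\epsilon$ on two instances at distance $\delta$, then estimating it within $\epsilon$ with probability $2/3$ takes $\Omega(1/\delta)$ queries.

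*Proof.* Choose $O_0=I-(|\star\rangle-\psi)(|\star\rangle-\psi)^\dagger$ and

$$O_i=1\oplus\begin{pmatrix}X_i&\sqrt{I-X_i^2}\\ \sqrt{I-X_i^2}&-X_i\end{pmatrix}.$$

By its power series, $\sqrt{I-X^2}$ is 1-Lipschitz for $\|X\|\le1/2$. The oracles of two instances therefore differ by at most $3D$, and the outputs of the algorithm differ by at most $3QD$ in trace distance. Both claims follow, since on unit vectors $\operatorname{dist}$ is at most $\sqrt2$ times the trace distance. ∎

## III. Quantum algorithms for normalized iterations

### A. Two subroutines

Call $A\subseteq\mathcal K$ *convex* if it is closed under changes of basis and contains every superposition of members of $\mathcal K$ whose nonzero amplitudes all lie on members of $A$. By (2), a convex condition on readings defines a convex set. The following lemmas are proved in Appendices A and B.

**Lemma 1 (testing).** Let $A,B\subseteq\mathcal K$ be convex and let $0<\delta\le1$. Suppose that $D(\omega,\omega')>\delta$ whenever $\omega\in A$ and $\omega'\in B$ have equal dimension. Then $O(\delta^{-1}\log(2/p))$ queries produce one of the statements "$\omega\notin A$" and "$\omega\notin B$". For every input $\omega\in\mathcal K$, the statement is true with probability at least $1-p$.

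**Lemma 2 (preparation).** Let $w(\omega)=f(X)\psi$ for a matrix function $f$, and let $0<\epsilon\le1/2$. Suppose that on some class

- $\big|\|w(\omega)\|-1\big|\le\epsilon$, and
- $\operatorname{dist}(w(\omega),w(\omega'))\le\epsilon$ whenever $D(\omega,\omega')\le1/T$.

Then $T$ queries prepare $w/\|w\|$ within trace distance $O(\epsilon)$ on that class.

### B. The algorithm without feedback

Let $h=(h_1,\dots,h_r)$ be readings. Their range $\mathcal C=h(\mathcal K)$ is a bounded convex set. For each $c\in\mathcal C$ let $f(\cdot\,;c)$ be a matrix function, depending on $c$ in an arbitrary way. Suppose that

$$v(\omega)=f(X;h(\omega))\,\psi \tag{3}$$

is always a unit vector.

The case $r=1$ contains every output $f(X)\psi/\|f(X)\psi\|$ with $f$ bounded. It thus contains iterations of any length whose normalizations only rescale the later iterates, and solutions of matrix equations applied to $\psi$. The normalized $s$th conjugate gradient iterate has the form (3) with $r\le2s$, the readings being the moments $\langle\psi|X^j|\psi\rangle$.

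**Theorem 1.** Let $r\ge1$ and $0<\epsilon\le1/3$. If the output (3) is $(L,\zeta)$-conditioned on $\mathcal K$, then

$$\widetilde O(r^2L/\epsilon)$$

queries prepare it within trace distance $\epsilon+O(\zeta r\log(rL/\epsilon))$. An $(L,\zeta)$-conditioned number $g(h(\omega))$ can be estimated with the same cost and error, with probability at least $1-\epsilon$.

For fixed $r$, this is a converse to Proposition 1, up to logarithms and the dependence on precision. Nothing is assumed about the conditioning of $h$ or $f$. The algorithm therefore cannot estimate $h(\omega)$, and it searches instead for a constant $z$ that can take its place.

We work in the affine hull of $\mathcal C$ and decrease $r$ to its dimension. If $\mathcal C$ is a point, a numerical output is constant and Lemma 2 applies directly to a state output. Otherwise fix $\delta\le1/2$, to be chosen below, and put

$$\theta=\frac1{2r},\qquad \lambda_0=\frac{\delta^2}4,\qquad N=\lceil2r\ln(2/\delta^2)\rceil,$$

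$$\mathcal R=\{(h(\sigma),h(\sigma')):\sigma,\sigma'\in\mathcal K,\ D(\sigma,\sigma')\le\delta\},$$

$$\Sigma(\sigma)=(1-\lambda_0)h(\sigma)+\lambda_0\,\mathcal C .$$

The set $\mathcal R$ contains the diagonal of $\mathcal C\times\mathcal C$. It is convex, because superposing close pairs with the same amplitudes gives a close pair. The set $\Sigma(\sigma)$ is a small copy of $\mathcal C$ that lies in $\mathcal C$ and contains $h(\sigma)$.

1. *Initialization.* Set $C=\mathcal C$.

2. *Stopping rule.* Let $z$ be the centroid of $C$, and let $C_\theta=z+\theta(\overline C-z)$. If $C_\theta\times C_\theta\subseteq\mathcal R$, go to step 5.

3. *Separation.* Choose $a,b\in C_\theta$ with $(a,b)\notin\mathcal R$. Choose linear functionals $\ell,\ell'$, not both zero, such that $\ell(c)+\ell'(c')\le\ell(a)+\ell'(b)$ for all $(c,c')\in\mathcal R$. Put $H=\{\ell>\ell(a)\}$ and $H'=\{\ell'>\ell'(b)\}$.

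4. *Test and cut.* Apply Lemma 1 to
$$A=\{\sigma:\Sigma(\sigma)\cap H\ne\emptyset\},\qquad B=\{\sigma:\Sigma(\sigma)\cap H'\ne\emptyset\}.$$
If the answer is "$\omega\notin A$", remove $H$ from $C$. Otherwise remove $H'$. Return to step 2.

5. *Output.* For a numerical output, return $g(z)$. For a state, apply Lemma 2 on the class $\mathcal K_C=\{\sigma:h(\sigma)\in C\}$ to
$$w=\sqrt{1-(1-\theta)^N}\;f(X;z)\psi.$$

Only steps 4 and 5 make queries.

### C. The complexity of the algorithm without feedback

We now prove Theorem 1. We use two classical facts about a convex body $C\subset\mathbb R^r$ with centroid $z$. Every half-space whose boundary contains $z$ has at least a fraction $1/e$ of the volume [21]. Also, $z-(c-z)/r\in C$ for every $c\in C$ [22].

*Step 4 is valid.* The points $a,b$ are interior to $\mathcal C$, and $\mathcal R$ contains the diagonal. Hence neither $\ell$ nor $\ell'$ is zero. Each of $A,B$ is defined by one linear inequality on $h$, so both are convex.

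Suppose that $\sigma\in A$ and $\sigma'\in B$ have distance at most $\delta/2$. By the definition of $A$ and $B$, there are $\nu,\nu'\in\mathcal K$ such that

$$\sqrt{1-\lambda_0}\,\sigma\oplus\sqrt{\lambda_0}\,\nu\oplus0\,\nu'\qquad\text{and}\qquad\sqrt{1-\lambda_0}\,\sigma'\oplus0\,\nu\oplus\sqrt{\lambda_0}\,\nu'$$

have readings in $H$ and $H'$, respectively. Their distance is at most $\sqrt{\delta^2/4+2\lambda_0}\le\delta$. This is impossible, since $H\times H'$ is disjoint from $\mathcal R$. So Lemma 1 applies with parameter $\delta/2$.

*The loop is short.* Each point of $C_\theta$ is the centroid of a copy $(1-\theta)\overline C+\theta c\subseteq\overline C$, whose relative volume is $(1-\theta)^r\ge1/2$. Each cut therefore removes at least a fraction $1/(2e)$ of the volume.

While the tests are correct, $C$ contains $\Sigma(\omega)$, whose volume is $\lambda_0^r\operatorname{vol}\mathcal C$. The loop thus stops after at most $2er\ln(4/\delta^2)$ cuts, with $\omega\in\mathcal K_C$. We abort if it runs longer, and we make the total failure probability of the tests at most $\epsilon/2$.

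*The output is accurate.* Put $\gamma=L\delta+\zeta$. Appendix C proves the following estimate.

**Lemma 3.** When the loop stops, every $\omega\in\mathcal K_C$ satisfies $\operatorname{dist}(w(\omega),v(\omega))\le5N\gamma$. For a numerical output, $|g(z)-g(h(\omega))|\le5N\gamma$.

It follows that $w$ satisfies the hypotheses of Lemma 2 with $T=\lceil1/\delta\rceil$ and error parameter $11N\gamma$. The final error is $\epsilon/2+O(N\gamma)$. If $11N\gamma>1/2$, this bound holds trivially.

Choose $\delta$ to be a small constant times $\epsilon/(rL\log(rL/\epsilon))$. The error is then as claimed, and the number of queries is $\widetilde O(r/\delta)=\widetilde O(r^2L/\epsilon)$. ∎

### D. The algorithm with feedback

In AOP each constant changes the later steps, so (1) does not have the form (3). As in [4], we allow a relative error in each constant. For $\xi\in[-\eta,\eta]^s$, the *$\xi$-run* is the iteration (1) with $c_t=e^{\xi_t}\|y_t\|$. Write $v_t^\xi=y_t/\|y_t\|$ for its iterates.

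**Theorem 2.** Let $0<\eta\le1/4$. Suppose that for every $\xi\in[-\eta,\eta]^s$ and $t\le s$, the iterate $v_t^\xi$ is defined and has condition number at most $L$ on $\mathcal K$. Then

$$\widetilde O(sL/\eta)$$

queries produce, with probability at least $1-\eta$, the constants of some $\xi$-run and a state within trace distance $O(\eta)$ of $v_s^\xi$.

Suppose in addition that $\operatorname{dist}(v_s^\xi,v_s^0)\le\Lambda\|\xi\|_\infty$ with $\Lambda\ge1$. Taking $\eta=\epsilon/\Lambda$ then prepares the exact last iterate within $O(\epsilon)$ using $\widetilde O(sL\Lambda/\epsilon)$ queries.

The algorithm keeps the strategy of [4], which is to fix the constants one at a time. It needs no eigenbasis.

1. *Initialization.* Set $\mathcal K_0=\mathcal K$.

2. *Estimate $c_t$.* With $c_1,\dots,c_{t-1}$ fixed, let $[a,b]$ be the smallest closed interval containing the values of $\ln\|y_t\|$ on $\mathcal K_{t-1}$. While $b-a>2\eta$, apply Lemma 1 to the subsets of $\mathcal K_{t-1}$ defined by
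$$\ln\|y_t\|\le\frac{2a+b}3\qquad\text{and}\qquad\ln\|y_t\|\ge\frac{a+2b}3,$$
and discard the excluded third of the interval. Finally set $\ln c_t=(a+b)/2$.

3. *Iteration.* Set $\mathcal K_t=\{\omega\in\mathcal K_{t-1}:|\ln\|y_t\|-\ln c_t|\le\eta\}$. Perform steps 2 and 3 for $t=1,\dots,s$.

4. *Output.* Apply Lemma 2 to $w=y_s/c_s$ on $\mathcal K_s$.

### E. The complexity of the algorithm with feedback

We now prove Theorem 2. Each $\mathcal K_t$ is a class, because $\|y_t\|^2$ averages under superposition. Every member of $\mathcal K_t$ has a $\xi$-run whose first $t$ constants are $c_1,\dots,c_t$.

The hypothesis concerns runs in which the constants react to the input, but the algorithm needs a bound with the constants fixed. Take $\omega,\omega'\in\mathcal K_{t-1}$ at distance $D$, and let $y,y'$ be their vectors $y_t$ for the fixed constants. The instances

$$(\omega\oplus\omega')/\sqrt2\qquad\text{and}\qquad(\omega'\oplus\omega)/\sqrt2$$

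lie in $\mathcal K_{t-1}$, are at distance $D$, and have the same norms $\|y_j\|$. One error sequence $\xi$ therefore produces $c_1,\dots,c_{t-1}$ on both. Their $t$th iterates are proportional to $y\oplus y'$ and $y'\oplus y$. So for some phase $\phi$,

$$\|y-\phi y'\|^2+\|y'-\phi y\|^2\le L^2D^2(\|y\|^2+\|y'\|^2).$$

Consequently

$$\big|\|y\|-\|y'\|\big|\le\operatorname{dist}(y,y')\le LD\max\{\|y\|,\|y'\|\}. \tag{4}$$

*The initial interval is short.* Take any $\omega,\omega'\in\mathcal K_{t-1}$, and compare their superpositions with amplitudes $1/(3L)$ and $0$ on $\omega'$. These have distance less than $1/(2L)$. By (4), the norms of their vectors $y_t$ differ by a factor of at most 2. Hence $\|y_t(\omega')\|\le6L\|y_t(\omega)\|$, and initially $b-a\le\ln(6L)$.

*The tests are cheap.* The two sets in step 2 are convex in $\mathcal K_{t-1}$. By (4) their distance is at least $(1-e^{-2\eta/3})/L>\eta/(4L)$. Each constant takes $O(\log(\ln(6L)/\eta))$ tests. With total failure probability $\eta$, all the tests together cost $\widetilde O(sL/\eta)$ queries. If they are correct, then $\omega\in\mathcal K_s$.

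*The output is accurate.* On $\mathcal K_s$ we have $e^{-\eta}\le\|w\|\le e^\eta$. By (4), Lemma 2 applies with $T=\lceil L/\eta\rceil$ and error parameter $2\eta$. The prepared state approximates $w/\|w\|$, which equals $v_s^\xi(\omega)$. ∎

## IV. Discussion

Theorem 1 constrains only the final output, while Theorem 2 constrains every iterate. This difference cannot be avoided. Say that a number is computed from *$s$ adaptive readings* if it equals $g(c_1,\dots,c_s)$, where $c_t=h_t(\omega;c_1,\dots,c_{t-1})$ and each $h_t(\cdot\,;c_1,\dots,c_{t-1})$ is a reading.

**Theorem 3.**

(a) A number computed from $s$ adaptive readings, with condition number at most $L$, can be estimated within $\epsilon\le1$ with probability $2/3$ using $(2sL/\epsilon)^{O(s)}$ queries.

(b) For every $s\ge2$ and every power of two $m\ge2$, there is such a number with condition number $O(s\sqrt m\log m)$ whose estimation within $1/2$ requires $\Omega(m^{(s-1)/2})$ queries.

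The proof is in Appendix D. For $m=2$, the condition number is $O(s)$ and the cost is $2^{\Omega(s)}$. Thus a cost of the shape $(\text{condition parameter})^{s}$, which Pan *et al.* found in one algorithm, is unavoidable for some problems. By Theorem 1, the length of the computation alone cannot cause it.

We give four examples. The estimates for the first three are in Appendix E.

- **Linear systems.** If $\|X^{-1}\|\le\kappa$, then $X^{-1}\psi/\|X^{-1}\psi\|$ has condition number at most $4\kappa$. Theorem 1 recovers the nearly linear dependence on $\kappa$ of [2] from this textbook estimate.

- **Karcher means.** Let $Y$ be the Karcher mean of $d$ matrices with spectra in $[1/\kappa,1]$. For $d\ge3$ it is computed by a nonlinear iteration on noncommuting matrices. Theorem 1 prepares $Y\psi/\|Y\psi\|$ with $\widetilde O(\kappa^{3/2}/\epsilon)$ queries for every $d$. The algorithms of [23] use the closed form available for two matrices.

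- **A noncommuting iteration with feedback.** On the same class, let $S_0=I$ and
$$G_t=X_1+\frac1d\sum_i(S_{t-1}^{-1}+X_i^{-1})^{-1},\qquad y_t=G_t^{1/2}\psi,\qquad S_t=G_t/c_t^2. \tag{5}$$
The unrolled expression has size at least $d^s$. Theorem 2 gives $\widetilde O(s^3\kappa^2/\epsilon)$ queries.

- **AOP from an arbitrary start.** When $A^{(0)}$ has one column, the $s$th iterate is proportional to $M^s\psi$. Let $u_1,u_2$ be eigenvectors of $M$ with eigenvalues $1/2$ and $1/(2\kappa^2)$. Starting vectors proportional to $u_2$ and $u_2+\kappa^{-2s}u_1$ give outputs at angle $\pi/4$. By Proposition 1, a small constant error requires $\Omega(\kappa^{2s})$ queries. Some restriction on the start, such as the one in [4,5], is therefore necessary.

The results have two limitations. First, we have not determined the best dependence on $r$. It is at least linear. With $h_j=\langle\psi|X_j|\psi\rangle$, the number $\operatorname{sgn}(\prod_jh_j)\min_j|h_j|$ has condition number at most 3, and it equals the parity of scalar inputs $X_j=\pm1$, which takes $\Omega(r)$ queries [24].

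Second, the results concern queries, and the circuits are shown to exist without being computed efficiently. A $T$-query subroutine uses $O(T\log(d+2))$ work qubits. Its gates on those qubits are independent of $n$, but their number may be exponential in $T$.

Conditioning alone cannot give a polynomial gate count. Every $q$-qubit unitary is a polynomial $f$ in the $2q$ Pauli generators. For two representations $X,X'$ of these generators at distance $\delta$, averaging the swap on $X\oplus X'$ over the generators moves it by at most $q\delta$ into the commutant. Hence $\|f(X)-f(X')\|\le2q\delta$. So $f(X)\psi$ always has condition number $O(q)$, although most $q$-qubit states need $2^{\Omega(q)}$ gates.

## V. Conclusion

For problems of linear algebra posed in all dimensions and involving a fixed number of nonadaptive expectation values, the quantum query complexity is the condition number, up to logarithms and the dependence on precision. Iterations that feed back their normalization constants have polynomial query complexity when they are polynomially stable, whether or not their matrices commute. If only the final answer is well conditioned, feedback can force an exponential cost. The optimal dependence on $r$ remains open, as does the identification of iterations for which these circuits have few gates.

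## Appendix A: From commutator bounds to circuits

An *oracle instance* is an instance together with a choice of oracles. For a finite family of oracle instances, with repetitions allowed, the symbols $O_i$, $\Pi_k$ and $F$ denote direct sums over the family. A Hermitian operator $\Gamma$ on this direct sum is *$T$-admissible* if it commutes with each $\Pi_k$ and satisfies

$$0\le\Gamma\le I,\qquad\|[\Gamma,O_i]\|\le1/T\quad\text{for all }i.$$

**Lemma 4.** Assign a unitary $F$ on the data register to each member of a set of oracle instances. Suppose that $\|[\Gamma,F]\|\le\mu$ for every finite family and every $T$-admissible $\Gamma$. Then one oblivious $T$-query circuit $U$ satisfies $\|\langle0|U|0\rangle-F\|\le2\mu$ on the whole set, where $|0\rangle$ is a state of the work register.

*Proof.* We first treat a finite family, of total dimension $m$. Write

$$|Y\rangle\!\rangle=(Y\otimes I)\sum_j|j\rangle|j\rangle,\qquad[Y]=|Y\rangle\!\rangle\langle\!\langle Y|,\qquad\mathcal P(Z)=\sum_k\Pi_kZ\Pi_k .$$

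The operators $O_i$, $\Pi_k$ and $F$ act on the first tensor factor.

*Step 1: duality.* Maximize $\operatorname{tr}W([F]-[I])$ over density matrices $\rho$ and Hermitian $W=\mathcal P(W)$, subject to

$$0\le W\le I\otimes\rho,\qquad O_iWO_i-W\le T^{-1}I\otimes\rho .$$

The point $\rho=I/m$, $W=I/(2m)$ is strictly feasible, so it suffices to bound the objective for invertible $\rho$. Put

$$\Gamma=(I\otimes\rho^{-1/2})\,W\,(I\otimes\rho^{-1/2}).$$

Then $0\le\Gamma\le I$ and $O_i\Gamma O_i-\Gamma\le I/T$. Conjugating by $O_i$ gives $O_i\Gamma O_i-\Gamma\ge-I/T$. So $\Gamma$ is $T$-admissible for $m$ copies of the family. The objective is the expectation of $F^\dagger\Gamma F-\Gamma$ in the unit vector $(I\otimes\rho^{1/2})|I\rangle\!\rangle$, which is at most $\mu$.

By Slater's theorem the dual program attains the same value. Hence there are $V_i,A,B\ge0$ with

$$\mathcal P\Big([I]+\sum_iO_iV_iO_i+A\Big)=\mathcal P\Big([F]+\sum_iV_i+B\Big), \tag{A1}$$

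$$\operatorname{tr}_1\Big(A+T^{-1}\sum_iV_i\Big)\le\mu I. \tag{A2}$$

*Step 2: one gate.* Decompose $V_i=\sum_j[v_{ij}]$, $A=\sum_j[a_j]$ and $B=\sum_j[b_j]$, each into $m^2$ terms. Let $v,a,b$ be the block columns with these entries, and let $Ov$ have entries $O_iv_{ij}$.

Two equally long lists of vectors with the same sum of outer products are related by a unitary matrix. Apply this fact to the $\Pi_k$ block of (A1), for each $k$. We obtain unitaries $S_k$ such that $S=\sum_kS_k\otimes\Pi_k$ satisfies

$$S\,(Ov\oplus I\oplus a)=v\oplus F\oplus b. \tag{A3}$$

Since $S$, $F$ and the $O_i$ are unitary, $a^\dagger a=b^\dagger b$. Since $\operatorname{tr}_1[Y]=(Y^\dagger Y)^{\mathsf T}$, inequality (A2) says that $a^\dagger a+v^\dagger v/T\le\mu I$.

*Step 3: repetition.* Let the work space be a direct sum of one summand for $v$ and $T$ slots, each shaped like $I\oplus a$. In round $t$, query the first summand, and then apply $S$ to that summand and slot $t$. By (A3), the resulting circuit $U$ maps

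$$T^{-1/2}\Big(v\oplus\bigoplus_{t=1}^T(I\oplus a)\Big)\quad\text{to}\quad T^{-1/2}\Big(v\oplus\bigoplus_{t=1}^T(F\oplus b)\Big).$$

Let $|0\rangle$ be the uniform superposition of the first coordinates of the slots. Split the work space into $|0\rangle$ and its orthogonal complement. The last identity becomes

$$U(I\oplus\tilde a)=F\oplus\tilde b,\qquad\|\tilde a\|,\|\tilde b\|\le\sqrt\mu .$$

This identity and its inverse give

$$U_{00}+U_{01}\tilde a=F,\qquad U_{01}^\dagger F+U_{11}^\dagger\tilde b=\tilde a .$$

As $F$ is unitary, the second equation gives $\|U_{01}\|\le2\sqrt\mu$. The first then gives $\|U_{00}-F\|\le2\mu$.

*Step 4: compactness.* Embed the work space in $\mathbb C^{d+2}\otimes\mathcal W$, where the first factor selects the oracle or the identity. Before gate $t$, the work register is supported on $\mathbb C^{d+2}\otimes\mathcal W_t$ for a subspace $\mathcal W_t$ that does not depend on the input.

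Queries preserve this subspace. A gate consists of three unitaries, so it multiplies $\dim\mathcal W_t$ by at most $3(d+2)^2$. Identify each $\mathcal W_t$ with a subspace of one fixed space, keeping also the vector needed for the final projection, and extend the restricted gates to unitaries. This shows that $O(T\log(d+2))$ work qubits suffice for every finite family.

Circuits of this size form a compact set. Each oracle instance imposes a closed condition on it, and any finitely many of these conditions can be met together. Hence all of them can be met together. ∎

## Appendix B: Proofs of the two subroutines

Fix a finite family indexed by $x$. The range of $\Pi_1$ has one basis vector for each $x$, so we regard it as the space of amplitude vectors $\alpha$. Put $X_i=\bigoplus_xX_i^x$ and $\Psi=\Pi_2O_0\Pi_1$. Then $(X;\Psi\alpha)$ is the superposition with amplitudes $\alpha$.

Let $\Gamma=\Gamma_1\oplus\Gamma_2\oplus\Gamma_3$ be Hermitian, with $\|[\Gamma,O_i]\|\le\tau$ for all $i$. Taking blocks gives $\|[\Gamma_2,X_i]\|\le\tau$ and $\|\Gamma_2\Psi-\Psi\Gamma_1\|\le\tau$. For $t\ge0$, the instances

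$$\big(e^{it\Gamma_2}Xe^{-it\Gamma_2};\ e^{it\Gamma_2}\Psi\alpha\big)\qquad\text{and}\qquad\big(X;\ \Psi e^{it\Gamma_1}\alpha\big) \tag{B1}$$

therefore have distance at most $t\tau$. The first is a superposition written in another basis, and the second is a superposition with other amplitudes. Both belong to the class.

*Proof of Lemma 1.* The sets $A$ and $B$ are disjoint. Assign $F=I$ on $A$ and $F=I-2\Pi_1$ on $B$. For a finite family, let $P_A,P_B$ project onto its two parts. Given a $T$-admissible $\Gamma$, put $\beta=\|P_B\Gamma_1P_A\|$, so that $\|[\Gamma,F]\|=2\beta$.

Suppose that $\beta>0$, and let

$$\widetilde\Gamma=(P_A\Gamma P_B+P_B\Gamma P_A)/\beta .$$

The reflection $Z=P_A-P_B$ commutes with the oracles, and $\widetilde\Gamma=(\Gamma-Z\Gamma Z)/(2\beta)$. Hence $\|[\widetilde\Gamma,O_i]\|\le1/(\beta T)$.

The top singular vectors of $P_B\Gamma_1P_A$ are unit vectors $\alpha,\alpha'$ supported on $A,B$, respectively, and $\widetilde\Gamma_1$ exchanges them. So $e^{i\pi\widetilde\Gamma_1/2}\alpha=i\alpha'$. For $\widetilde\Gamma$ and $t=\pi/2$, the first instance in (B1) lies in $A$ and the second lies in $B$. It follows that $\delta<\pi/(2\beta T)$.

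Lemma 4 thus applies with $\mu=\pi/(\delta T)$. Take $T=\lceil19/\delta\rceil$, so that $\mu\le1/6$. A Hadamard test of $U$ on $|0\rangle|\star\rangle$ distinguishes $A$ from $B$ with probability at least $5/6$, and a majority vote reduces the error to $p$. For inputs outside $A\cup B$, both statements are true. ∎

*Proof of Lemma 2.* We first remove the phase from the hypothesis. Suppose that $D(\omega,\omega')\le1/T$, and write $w,w'$ for the two vectors. Apply the hypothesis to $(\omega\oplus\omega')/\sqrt2$ and $(\omega'\oplus\omega')/\sqrt2$. For some phase $\phi$,

$$\|w-\phi w'\|^2+\|w'-\phi w'\|^2\le2\epsilon^2,$$

and hence $\|w-w'\|\le2\epsilon$.

For a finite family, define

$$W\alpha=\bigoplus_x\alpha_xw_x,\qquad\widehat W\alpha=\bigoplus_x\alpha_x\frac{w_x}{\|w_x\|}.$$

Then $\|W-\widehat W\|\le\epsilon$. Let $\Gamma$ be $T$-admissible. On the pair (B1) with $t=1$, the map $w$ takes the values $e^{i\Gamma_2}W\alpha$ and $We^{i\Gamma_1}\alpha$. Since $\alpha$ is arbitrary,

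$$\|e^{i\Gamma_2}We^{-i\Gamma_1}-W\|\le2\epsilon .$$

Put $\mathcal D(Y)=\Gamma_2Y-Y\Gamma_1$. Subtracting $I/2$ from both $\Gamma_1$ and $\Gamma_2$ shows that $\|\mathcal D\|\le1$. The maps $e^{it\mathcal D}$ are isometries, so Taylor's formula gives

$$\|e^{i\mathcal D}W-W-i\mathcal DW\|\le\tfrac12\|\mathcal D^2W\|\le\tfrac12\|\mathcal DW\|.$$

Therefore $\|\mathcal DW\|\le4\epsilon$ and $\|\mathcal D\widehat W\|\le5\epsilon$.

Assign to each instance the reflection that exchanges $|\star\rangle$ and $w/\|w\|$. On the family, this reflection is $F=I-YY^\dagger$, where $Y\alpha=\alpha\oplus(-\widehat W\alpha)\oplus0$ and $\|Y\|=\sqrt2$. Put $E=\Gamma Y-Y\Gamma_1$. Then

$$\|E\|\le5\epsilon,\qquad[\Gamma,YY^\dagger]=EY^\dagger-YE^\dagger .$$

So Lemma 4 applies with $\mu=15\epsilon$.

Run the circuit on $|0\rangle|\star\rangle$ and discard the work register. The result is $uu^\dagger+\rho'$, where $\|u-w/\|w\|\|\le2\mu$, $\rho'\ge0$ and $\operatorname{tr}\rho'=1-\|u\|^2\le4\mu$. Its trace distance from $w/\|w\|$ is $O(\epsilon)$. ∎

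## Appendix C: Replacing the readings by a constant

We prove Lemma 3. Fix $\omega=(X;\psi)$ with $c=h(\omega)\in C$. Define

$$c(\tau)=c+\tau(z-c),\qquad u(\tau)=f(X;c(\tau))\psi,\qquad\beta=1+\theta/r .$$

The point $c(\beta)=z-(\theta/r)(c-z)$ lies in $C_\theta$, by the second fact about centroids. The point $c((1-\theta)\beta)$ also lies in $C_\theta$, because $1-\theta\le(1-\theta)\beta\le1$. By the stopping rule, these two points are the readings of instances $\sigma,\sigma'$ at distance at most $\delta$.

For $0<\tau\le1$, put $\lambda=\tau/\beta$. The instances

$$\sqrt{1-\lambda}\,\omega\oplus\sqrt\lambda\,\sigma\qquad\text{and}\qquad\sqrt{1-\lambda}\,\omega\oplus\sqrt\lambda\,\sigma'$$

have distance at most $\delta$, so their outputs are within $\gamma$. Their readings are $c(\tau)$ and $c((1-\theta)\tau)$. Keeping only the first component of each output gives

$$\operatorname{dist}\big(u(\tau),u((1-\theta)\tau)\big)\le\frac{\gamma}{\sqrt{1-\tau/\beta}}. \tag{C1}$$

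Apply (C1) at $\tau_j=(1-\theta)^j$ for $0\le j<N$. For $j=0$, the factor multiplying $\gamma$ is $\sqrt{2r^2+1}\le2r$. For $j\ge1$ we have $\tau_j\le1/(1+j\theta)$, so the factor is at most $1+\sqrt{2r/j}$. Since $N\ge2r$,

$$\operatorname{dist}(u(1),u(\tau_N))\le\big(2r+N+2\sqrt{2rN}\big)\gamma\le4N\gamma. \tag{C2}$$

Finally, $\tau_N\le\delta^2/2$. Superpose $\omega$ with an instance whose reading is $z$, giving the latter amplitude $\sqrt{\tau_N}$ in one case and $0$ in the other. The two superpositions have distance at most $\sqrt{2\tau_N}\le\delta$, and their readings are $c(\tau_N)$ and $c$. The first components of their outputs give

$$\operatorname{dist}\big(\sqrt{1-\tau_N}\,u(\tau_N),\,v(\omega)\big)\le\gamma .$$

Since $w(\omega)=\sqrt{1-\tau_N}\,u(1)$, this and (C2) prove the claim for states. For a numerical output, the same $N+1$ pairs give $|g(z)-g(c)|\le(N+1)\gamma$. ∎

## Appendix D: The cost of feedback

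### 1. Proof of Theorem 3(a)

Put $\lambda=\epsilon^2/(32sL^2)$. We build a finite tree of depth $s$. A node is a sequence $(c_1,\dots,c_t)$ attained by some instance, and its *fibre* is the convex set of instances that attain it.

On a fibre, the next reading ranges over a bounded interval $J$. Choose as children at most $3/\lambda$ points of $J$ that meet every subinterval of length $\lambda|J|$. If $J$ is a point, choose that point. The tree has $N\le(3/\lambda)^s$ leaves.

Suppose that an instance in the fibre has next reading $a$. The interval $(1-\lambda)a+\lambda J$ contains a child. Superposing the instance with a suitable member of the fibre, with amplitude $\sqrt\lambda$ on the latter, therefore moves it into the fibre of that child.

Put $p=(1-\lambda)^s$. For a leaf $c$, define

$$R_c=\big\{\omega:\ \sqrt p\,\omega\oplus\sqrt{1-p}\,\sigma\text{ is in the fibre of }c\text{ for some }\sigma\in\mathcal K\big\}.$$

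Repeating the preceding step $s$ times shows that these sets cover $\mathcal K$. Let $h^c$ be the vector of the $s$ readings on the path to $c$. Membership in $R_c$ means that $c\in p\,h^c(\omega)+(1-p)h^c(\mathcal K)$, so $R_c$ is convex.

The superposition in the definition of $R_c$ is within distance $\sqrt{2s\lambda}$ of $\omega\oplus0\,\sigma$, which has the same output as $\omega$. On $R_c$, the output is thus within $L\sqrt{2s\lambda}=\epsilon/4$ of $g(c)$.

Now run an elimination tournament. While two remaining leaves satisfy $|g(c)-g(c')|>3\epsilon/4$, members of $R_c$ and $R_{c'}$ have distance more than $\epsilon/(4L)$, and Lemma 1 eliminates one of the two leaves. If all tests are correct, a leaf with $\omega\in R_c$ survives. The value of $g$ at any survivor is then within $\epsilon$ of the answer. The cost is $O(N\log(2N)L/\epsilon)=(2sL/\epsilon)^{O(s)}$. ∎

### 2. Proof of Theorem 3(b)

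Let $q=(s-1)\log_2m$. For $x\in\{0,1\}^q$, define $\omega_x$ on $q$ qubits as follows. The matrices $X_1,\dots,X_q$ are the single-qubit bit flips, and

$$X_{q+1}=I-2|x\rangle\langle x|,\qquad\psi=|0^q\rangle .$$

Let $\mathcal K$ be the class generated by these instances. For $a\in\{0,1\}^q$, put

$$u_a(\omega)=\Big\|\tfrac12(I+X_{q+1})X_1^{a_1}\cdots X_q^{a_q}\psi\Big\| .$$

The function $u_a$ is $(q+2)$-Lipschitz with respect to $D$. The quantity $p_a=1-u_a^2$ is a reading, and it equals the total squared amplitude of $\omega_a$ in the superposition. Define

$$G(\omega)=\sum_a(-1)^{a_1}\max\{0,\,1-2\sqrt m\,u_a(\omega)\}.$$

A term is nonzero only if $p_a>1-1/(4m)$. Each instance therefore has at most one nonzero term, and $G$ has condition number at most $4\sqrt m\,(q+2)$.

To compute $G$, write $a$ as $s-1$ digits $a^{(t)}\in\{0,\dots,m-1\}$. Take the readings $c_t=\sum_aa^{(t)}p_a$ for $t<s$, and round them to the digits of a string $\hat a$. If the term of $a$ is nonzero, then $|c_t-a^{(t)}|<1/4$ for all $t$, so $\hat a=a$. One more reading, $c_s=p_{\hat a}$, thus determines $G$.

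On the other hand, $G(\omega_x)=(-1)^{x_1}$, and only the search oracle $X_{q+1}$ depends on $x$. Finding the first bit of a unique marked item requires $\Omega(2^{q/2})=\Omega(m^{(s-1)/2})$ queries, by the hybrid argument of [20]. ∎

## Appendix E: Condition numbers of the examples

Let two instances have distance $\delta$. We use the inequality

$$\left\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\right\|\le\frac{2\|y-y'\|}{\|y\|}.$$

*Linear systems.* For $y=X^{-1}\psi$ we have $\|y\|\ge1$ and

$$y'-y=X'^{-1}(\psi'-\psi)+X'^{-1}(X-X')y .$$

Hence $\|y'-y\|\le2\kappa\delta\|y\|$, which gives $L\le4\kappa$.

*Karcher means.* The mean is homogeneous and monotone in its arguments [25], so $I/\kappa\le Y\le I$. The inequalities $X_i'\le(1+\kappa\delta)X_i$ and $X_i\le(1+\kappa\delta)X_i'$ also pass to $Y$ and $Y'$. Thus $Y'-Y=Y^{1/2}EY^{1/2}$ with $\|E\|\le\kappa\delta$, and

$$\|(Y'-Y)\psi\|\le\kappa^{3/2}\delta\|Y\psi\|,\qquad\|Y'(\psi'-\psi)\|\le\kappa\delta\|Y\psi\|.$$

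This gives $L\le4\kappa^{3/2}$.

*The iteration (5).* We use the usual argument for Hilbert's projective metric. Note that $I/\kappa\le G_t\le2I$. Compare a $\xi$-run on one instance with a $\xi'$-run on the other. Let $\Delta_t$ be the least value of $a+b$ such that $a,b\ge0$ and $e^{-a}S_t\le S_t'\le e^bS_t$.

Let $a,b$ attain $\Delta_{t-1}$. The matrix $G_t$ is jointly monotone and homogeneous in $(X,S_{t-1})$, so

$$e^{-a-\kappa\delta}G_t\le G_t'\le e^{b+\kappa\delta}G_t .$$

The ratio $\langle\psi|G_t'|\psi\rangle/\langle\psi|G_t|\psi\rangle$ lies between the same two factors. Dividing by this ratio shifts the interval of exponents to one of the same length that still contains zero. Replacing $\psi$ by $\psi'$ and $\xi_t$ by $\xi_t'$ changes $\ln c_t^2$ by at most $2\sqrt{2\kappa}\,\delta+2|\xi_t-\xi_t'|$. Therefore

$$\Delta_t\le\Delta_{t-1}+5\kappa\delta+2|\xi_t-\xi_t'| .$$

The iterate is proportional to $S_t^{1/2}\psi$. The square root is operator monotone, and $\|S_t^{1/2}\|\,\|S_t^{-1/2}\|\le\sqrt{2\kappa}$. The two iterates thus differ by $O(\sqrt\kappa\,(\Delta_t+\delta))$. This gives $L=O(s\kappa^{3/2})$ and $\Lambda=O(s\sqrt\kappa)$.
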